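# Lower bounds for Covariant Least-square Re-fitting of total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariant least-square re-fitting (CLEAR) corrects an estimator by its Jacobian applied to the residual, scaled by a least-square step $\rho$. One of its aims is to retain the guarantees of the original estimator. We show that this can fail for isotropic total variation (TV) denoising of $n^d$ pixels in Gaussian white noise of unit variance. For gray-level signals in dimension $d\ge5$, we exhibit TV balls on which TV denoising attains a polynomial minimax rate, while CLEAR is not uniformly consistent for any deterministic parameter $\lambda\ge C\sqrt{\log n}$. We then consider smooth periodic color images whose differential has rank at least two everywhere, a generic property when $d\ge3$. For $\log^5n\le\lambda=o(n^{1/3})$, we find the exact order of the mean square error before and after re-fitting. In dimension two, re-fitting multiplies it by $\log^2n$. In dimension three, at $\lambda=\log^5n$, it raises the error from $n^{-3/2}$ to $n^{-1/2}$, up to logarithms. The cause of these losses is the divergence of $\rho$.

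**1. Introduction.** Total variation denoising [14] reduces the contrast of the images it restores. To correct such systematic errors, Deledalle, Papadakis, Salmon and Vaiter [7] introduced CLEAR. Given an estimate $\hat x$ with Jacobian $J$ and residual $\delta$, it returns $\hat x+\rho J\delta$, where the scalar $\rho$ is fitted to the data. Its authors do not expect it to lower the mean square error (MSE). They do ask that it preserve the theoretical guarantees of the original estimator, and they name the Lasso and TV as examples.

For the Lasso, this question is well studied. Least-square re-fitting keeps the rate under conditions on the design [2], although it can be harmful [11], and other re-fitting rules have been analyzed in [5, 12]. In that setting CLEAR has $\rho=1$. For isotropic TV, alternative re-fittings were developed in [4, 8], but we know of no published risk analysis of CLEAR. The guarantee at stake is known: on grids of dimension $d\ge3$, TV denoising attains the minimax rate over TV balls [10, 15].

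In this paper, we prove that CLEAR can lose this guarantee. For gray-level signals with $d\ge5$, and for any deterministic $\lambda\ge C\sqrt{\log n}$, its worst-case error over suitable balls is of the order of the noise variance (Theorem 5). For smooth periodic color images, a polynomial loss already occurs for generic images in dimension three, that is, for videos and volumes, when $\lambda$ is a large enough power of $\log n$ (Theorem 6). These results concern the exact non-linear estimator at a fixed noise level.

The mechanism is the following. The correction $\rho J\delta$ is the projection of $\delta$ onto the line spanned by $J\delta$, so it does not depend on the size of $J$. On a smooth image, most eigenvalues of $J$ are small and comparable to each other. If they account for most of $\|J\delta\|_2$, then $J\delta$ is correlated with the noise, and the step restores a fixed fraction of that noise. If instead the bias accounts for most of $\|J\delta\|_2$, the step can still be large, and the bias is over-corrected.

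To make this rigorous, we bound the sensitivity of the solution to the noise with Green's functions, and then use concentration of measure. This strategy comes from stochastic homogenization [9]. Dimension four is known to be critical for uniformly convex interfaces in a random field [6], and it plays a similar role in the analysis of Laplacian smoothing [15]. Gray-level TV is not uniformly convex, and we handle its degenerate direction with a lattice version of Alinhac's "good unknown" [1].

**2. Background models and notation.** Let $\Lambda=\{0,\dots,n-1\}^d$ and $N=n^d$, with $d\ge2$. We observe an image $x_0:\Lambda\to\mathbb R^m$ through
$$y=x_0+w,$$
where $w$ has independent standard Gaussian entries.

**2.1. Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm at one pixel, $\|\cdot\|_q$ for its $\ell_q$ norm over pixels, and $\bar x$ for the average of $x$. We set $\mathrm{MSE}(x)=\|x-x_0\|_2^2/N$.

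The operator $\nabla$ takes forward differences. Its boundary conditions are either periodic or Neumann, in which case differences leaving $\Lambda$ are set to zero. For $\xi\ne0$, let
$$\nu(\xi)=\xi/|\xi|,\qquad A(\xi)=\nu'(\xi)=|\xi|^{-1}\big(\mathrm{Id}-\nu(\xi)\otimes\nu(\xi)\big).$$
Then $A(\xi)\xi=0$, and the derivative $A'(\xi)[a]\,b$ is symmetric in $a$ and $b$.

Positive constants $c,C$ may depend on $d$, $m$ and the fixed objects $\theta,f,\gamma$ below, but on nothing else. The symbol $\asymp$ means equality up to such constants. Throughout, $n$ is large and $\lambda$ is deterministic.

**2.2. Investigated estimators.** Isotropic TV denoising, in its vectorial form [3] when $m>1$, is
$$\hat x(y)=\operatorname*{argmin}_x\ \tfrac12\|x-y\|_2^2+\lambda\,\mathrm{TV}(x),\qquad \mathrm{TV}(x)=\sum_i|(\nabla x)_i|.$$
It is characterized by
$$\delta:=y-\hat x=\lambda\nabla^\top z,\qquad \|z\|_\infty\le1,\qquad z_i=\nu((\nabla\hat x)_i)\ \text{ if }(\nabla\hat x)_i\ne0. \tag{1}$$
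In particular, $\|\delta\|_\infty\le2d\lambda$. As a proximal map, $\hat x$ is non-expansive. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq\mathrm{Id}$. CLEAR [7, Definition 14] is
$$\mathcal R=\hat x+\rho J\delta,\qquad \rho=\frac{\langle J\delta,\delta\rangle}{\|J\delta\|_2^2},$$
with $\rho=1$ if $J\delta=0$.

**2.3. The guarantee to be preserved.** Let $\lambda_*=C\sqrt{\log n}$ if $d\ge3$ and $\lambda_*=C\log n$ if $d=2$, with $C$ large. Define the convex set
$$\Omega=\{w\ :\ w=\bar w+\nabla^\top\zeta\ \text{ for some }\|\zeta\|_\infty\le\lambda_*\}.$$
The next statement is the isotropic form of a result of Hütter and Rigollet [10].

**Proposition 1.** *We have $\mathbb P(\Omega)\ge1-1/n$. If $\lambda\ge\lambda_*$ and $w\in\Omega$, then*
$$\mathrm{MSE}(\hat x)\le2\lambda\,\mathrm{TV}(x_0)/N+|\bar w|^2. \tag{2}$$

*Proof.* The entries of $\zeta=(\nabla^\top)^+w$ have variance at most $C$ if $d\ge3$, and at most $C\log n$ if $d=2$. For Neumann conditions, this is [10, Propositions 4 and 6]. For periodic conditions, the variance is at most $CN^{-1}\sum_{\omega\ne0}|\omega|^{-2}$, where the sum runs over the discrete frequencies. A union bound gives the first claim.

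Next, $\|\hat x-x_0\|_2^2=\langle w-\delta,\hat x-x_0\rangle$. By (1), $\langle\delta,\hat x-x_0\rangle\ge\lambda\mathrm{TV}(\hat x)-\lambda\mathrm{TV}(x_0)$. Since $\hat x-x_0$ has average $\bar w$, we also have $\langle w,\hat x-x_0\rangle\le N|\bar w|^2+\lambda\mathrm{TV}(\hat x)+\lambda\mathrm{TV}(x_0)$. □

Let $\mathcal B(V)=\{x:\mathrm{TV}(x)\le VN\}$, with $V=n^{-\gamma}$ and $0<\gamma\le1$. The minimax risk over this ball is at least $cV\sqrt{\log n}$ [15, Theorem 2]. The proof embeds an $\ell_1$ ball, so it applies to all the versions of TV used here. For $d\ge3$ and $\lambda\asymp\lambda_*$, the bound (2) is therefore of optimal order.

**3. Re-fitting gray-level signals.** In this section, $m=1$ and the boundary conditions are Neumann.

**3.1. Linear ramps.** We call a unit vector $\theta\in\mathbb R^d$ *oblique* if it has two distinct non-zero coordinates. Almost every direction is oblique.

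**Theorem 2.** *Let $d\ge3$, let $\theta$ be oblique, and let $x_0(i)=g\langle\theta,i\rangle$ with $0<g\le1$. Put $\mu=\lambda/g$ and*
$$\kappa=\mu^{3/8}\ \ (d=3),\qquad \kappa=\mu^{1/8}\ \ (d=4),\qquad \kappa=1\ \ (d\ge5).$$
*There is a constant $C_0$ such that, if $\lambda\ge C_0\kappa\sqrt{\log n}$ and $\mu^4\lambda^2\le n$, then with probability at least $1-C/n$,*
$$\mathrm{MSE}(\hat x)+\mathrm{MSE}(\hat x+J\delta)\le C\frac{\kappa^2}{\mu^2},\qquad \rho\ge c\frac{\mu}{\kappa^2},\qquad \mathrm{MSE}(\mathcal R)\ge\frac c{\kappa^2}.$$

We prove this theorem in Appendix B.

*Remark* 3. Since $\|\rho J\delta\|_2\le\|\delta\|_2\le\|w\|_2+\|\hat x-x_0\|_2$, the lower bound for $d\ge5$ has the largest possible order. For $d=4$, take $\mu=n^{1/5}$ and $\lambda=C_0\mu^{1/8}\sqrt{\log n}$. The right side of (2) is then of order $\mu^{-3/4}\log n$, whereas $\mathrm{MSE}(\mathcal R)\ge c\mu^{-1/4}$. Hence (2) already fails for CLEAR, by a polynomial factor, in dimension four.

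**3.2. Larger parameters.** Increasing $\lambda$ does not help, because re-fitting cannot recover features that $\hat x$ has erased. The next statement holds for every $m$ and both boundary conditions.

**Proposition 4.** *Let $\lambda\ge2\lambda_*$, $V\le1$ and $1\le a\le\min(\lambda/4,\,VN/(4d))$. There is an $x_0\in\mathcal B(V)$ such that $\mathrm{MSE}(\mathcal R)\ge aV/(4d)$ for all $w\in\Omega$.*

*Proof.* Choose $k=\lfloor VN/(4da)\rfloor$ disjoint edges in the first direction. Let $\zeta_0$ equal $a$ on these edges in the first channel, and zero elsewhere. Then $x_0=\nabla^\top\zeta_0$ has zero average and exactly $2k$ non-zero entries, all equal to $\pm a$. Thus $\mathrm{TV}(x_0)\le4dka\le VN$.

For $w\in\Omega$, we have $y=\bar y+\nabla^\top(\zeta+\zeta_0)$ with $\|\zeta+\zeta_0\|_\infty<\lambda$. Such a representation persists near $y$, so by (1), $\hat x$ is locally the averaging map. It follows that $J\delta=0$ and $\mathcal R=\bar y$. Therefore $\mathrm{MSE}(\mathcal R)\ge2ka^2/N\ge aV/(4d)$. □

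**Theorem 5.** *Let $d\ge5$ and $V=n^{-\gamma}$ with $0<\gamma\le1/10$. There is a constant $C_0$ such that, for every $\lambda\ge C_0\sqrt{\log n}$,*
$$\sup_{x_0\in\mathcal B(V)}\mathbb P\big(\mathrm{MSE}(\mathcal R)\ge c\big)\ge1-C/n.$$

*Proof.* If $\lambda\le1/V$, apply Theorem 2 with a fixed oblique direction and $g=V$. The ramp belongs to $\mathcal B(V)$, and $\mu^4\lambda^2\le V^{-10}\le n$. If $\lambda>1/V$, apply Proposition 4 with $a=1/(4V)$. □

On the same ball, at $\lambda=C_0\sqrt{\log n}$, the error before re-fitting is $O(n^{-\gamma}\sqrt{\log n})$.

**4. Re-fitting color images.** The ramps above have a dynamic range that grows with $n$. We now sample one fixed image on finer and finer grids, with periodic boundary conditions:
$$x_0(i)=f(i/n),\qquad f\in C^3(\mathbb R^d/\mathbb Z^d;\mathbb R^m),\qquad \operatorname{rank}Df\ge2\ \text{ everywhere}. \tag{3}$$
Matrices of rank at most one have codimension $(d-1)(m-1)$. For $d,m\ge3$ this exceeds $d$, so by transversality (3) holds on an open dense set of images. For $d=2$ and $m\ge3$, it holds on the non-empty open set of immersions.

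**Theorem 6.** *Assume (3) and $\log^5n\le\lambda=o(n^{1/3})$. With probability tending to one, the errors have the following orders, with constants depending only on $f$.*

| | $\mathrm{MSE}(\hat x)\asymp$ | $\mathrm{MSE}(\mathcal R)\asymp$ |
|---|---|---|
| $d=2$ | $(\lambda n)^{-1}$ | $(\lambda n)^{-1}\log^2n$ |
| $d=3$ | $(\lambda n)^{-3/2}+\lambda^2n^{-2}$ | $(\sqrt{\lambda n}+\lambda^4)^{-1}$ |
| $d\ge4$ | $\lambda^2n^{-2}$ | $\lambda^{-4}$ |

*On the same event, $\rho^2\asymp\mathrm{MSE}(\mathcal R)/\mathrm{MSE}(\hat x)\to\infty$ and $\mathrm{MSE}(\hat x+J\delta)\le C\,\mathrm{MSE}(\hat x)$.*

*Suppose moreover that $d\ge4$, or that $d=3$ and $\lambda/n^{1/7}\to\infty$. Let $\beta=\lambda\nabla^\top\nu(\nabla x_0)$. Then, in the $\ell_2$ norm,*
$$\hat x-x_0=-\beta+o_{\mathbb P}(\|\beta\|_2),\qquad \mathcal R-x_0=\rho\big(\beta+o_{\mathbb P}(\|\beta\|_2)\big). \tag{4}$$

We prove this theorem in Appendix C.

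*Remark* 7. The bias reduction results of [7, Propositions 10 and 11] assume a fixed guess, and [7, Remark 16] notes that they do not apply to CLEAR itself. Equation (4) shows how different the outcome can be: the systematic error changes sign and is multiplied by a diverging factor.

**Corollary 8.** *Let $d,m\ge3$, with periodic boundary conditions. For any sequence $\lambda\ge\log^5n$, there are images $x_0\in\mathcal B(1/n)$ such that $\mathrm{MSE}(\mathcal R)\ge cn^{-4/5}$ with probability tending to one.*

*Proof.* When $\lambda\le n^{1/5}$, apply Theorem 6 to a fixed $f$ satisfying (3) and $|Df|\le1/2$. When $\lambda>n^{1/5}$, apply Proposition 4 with $a=n^{1/5}/4$. □

By comparison, (2) gives $O(n^{-1}\log^5n)$ on this ball at $\lambda=\log^5n$.

**5. Conclusion.** The risk guarantee of isotropic TV does not extend to CLEAR in general. On the images of Theorems 2 and 6, the loss comes entirely from the least-square step, since the unit-step re-fitting $\hat x+J\delta$ obeys the same bounds as $\hat x$. This supports capping $\rho$, although we do not prove that a cap is safe for every image.

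Our results do not cover data-driven choices of $\lambda$, values below the stated thresholds, or the divergence of $\rho$ for planar gray-level images, which are the setting of the experiments in [7].

**Appendix A. Kernel estimates.** We identify $\Lambda$ with the torus $(\mathbb Z/n\mathbb Z)^d$ and let $1\le L\le n$. The symbol of $\nabla$ is $\eta(\omega)=(e^{\mathrm i\omega_j}-1)_j$, for $\omega\in[-\pi,\pi]^d$. We use two scalings.

- In the *isotropic* scaling, $s=\omega$, there is no variable $t$, and $d_*=d$.
- In the *anisotropic* scaling, $t=\langle\theta,\omega\rangle$, $s$ lists the coordinates of $\omega$ in an orthonormal basis of $\theta^\perp$, and $d_*=d-1/2$.

Let $\varpi=L^{-1}+|s|+t^2$. A smooth periodic matrix symbol $M$ has *order* $k$ if, uniformly in $L$,
$$|\partial_s^\alpha\partial_t^jM|\le C_{\alpha,j}\,\varpi^{k-|\alpha|-j/2}\qquad\text{for all }\alpha,j.$$
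Orders add under products. If $M$ has order $2$ and $M\succeq c\varpi^2\,\mathrm{Id}$, then $M^{-1}$ has order $-2$. Sums over $r$ below run over the powers of two in $[1,L]$.

**Lemma 9.** *Let $M$ have order $-k$, with $k\in\{0,1,2\}$.*

*(i) Its convolution kernel on the torus has a majorant whose $\ell_q$ norm is at most $C\sum_rr^{k-d_*(1-1/q)}$, for $1\le q\le\infty$. In the isotropic scaling, one can take*
$$C\sum_rr^{k-d}(1+|i|/r)^{-d-2},$$
*where $|i|$ is the distance to zero on the torus.*

*(ii) If $k=0$, the convolution has norm at most $C$ on $\ell_{4/3}$.*

*Proof.* Let $\chi$ be a smooth cutoff with small support, equal to one near zero. Decompose $M$ with $1-\chi$, the successive differences of $\chi(rs,\sqrt r\,t)$, and the last of these cutoffs. The piece at scale $r$ lives on a set of measure $O(r^{-d_*})$ where $\varpi\asymp1/r$. Integration by parts bounds its kernel on $\mathbb Z^d$ by
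$$Cr^{k-d_*}\big(1+|i_s|/r+|i_t|/\sqrt r\big)^{-d-2},$$
where $(i_s,i_t)$ are the coordinates dual to $(s,t)$. The kernel on the torus is obtained by periodization. As $1\le r\le n$, the periodized bound has $\ell_1$ norm $O(r^k)$ and $\ell_\infty$ norm $O(r^{k-d_*})$, and it keeps its form in the isotropic case. Interpolating and summing over $r$ gives (i).

For (ii), the kernel of $(1-\chi)M$ is bounded in $\ell_1$. In the coordinates $(s,t)$, we have $|\omega^\alpha\partial^\alpha(\chi M)|\le C$ for all $\alpha\in\{0,1\}^d$. By the Marcinkiewicz theorem [16, Chapter IV], this makes $\chi M$ a bounded multiplier on $L^{4/3}(\mathbb R^d)$, a property invariant under rotations. Such a multiplier, when supported in $(-\pi,\pi)^d$, is bounded on $\ell_{4/3}(\mathbb Z^d)$ with a comparable norm [13, Proposition 2.1]. Applying this to periodic sequences truncated to growing boxes gives the bound on the torus. □

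**Appendix B. Proof of Theorem 2.** We first study a ramp without boundary, so $\nabla$ is periodic in the next two lemmas. For a field $\phi$ with $\|\phi\|_\infty$ small, let
$$G_\phi=\big(\mu^{-1}\mathrm{Id}+\nabla^\top A(\theta+\nabla\phi)\nabla\big)^{-1}.$$
We allow complex $\phi$, using the analytic extension of $A$ and transposes without conjugation.

**Lemma 10.** *There is a constant $\varepsilon\in(0,1/(8\sqrt d)]$ such that $G_\phi$ exists and $\|G_\phi\|_{1\to2}\le C\kappa$ whenever $\|\phi\|_\infty\le2\varepsilon$.*

*Proof.* Take the anisotropic scaling with $L=\sqrt\mu$, and let $P=A(\theta)=\mathrm{Id}-\theta\theta^\top$. We claim that
$$|P\eta|\ge c(|s|+t^2). \tag{5}$$
Since $\theta$ is oblique, $P(\theta_j^2)_j\ne0$. Near zero, Taylor expansion gives
$$|\operatorname{Im}P\eta|\ge|s|-C|\omega|^3,\qquad |\operatorname{Re}P\eta|\ge ct^2-C|s||\omega|-C|\omega|^4,$$
which proves (5) there. Elsewhere, by compactness, it suffices to check that $P\eta\ne0$. If $\eta=a\theta$ with $a\in\mathbb C$, then $|1+a\theta_j|=1$ for all $j$. Hence $2\operatorname{Re}a+|a|^2\theta_j=0$ for every non-zero $\theta_j$. This forces $a=0$, so $\omega=0$.

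Write $\partial u=\langle\theta,\nabla u\rangle$ and $Wu=(u/L,\ P\nabla u,\ \nabla\partial u)$. The symbols of the last two components vanish at zero together with their $t$-derivatives, so $W$ has order $1$. By (5), $G_0$ has order $-2$. Since $\kappa=L^{\max(2-d_*/2,\,0)}$ and $d_*\ne4$, Lemma 9 and Young's inequality give
$$\begin{gathered}\|G_0\|_{1\to2}\le C\kappa,\qquad \|WG_0W^\top\|_{4/3\to4/3}\le C,\\ \|WG_0\|_{1\to4/3}+\|G_0W^\top\|_{4/3\to2}\le C\sqrt\kappa.\end{gathered} \tag{6}$$

We now change the unknown through $Tu=u+\phi\,\partial u$, which is invertible for small $\varepsilon$. With $\xi=\theta+\nabla\phi$ and $Z_i=\operatorname{diag}(\phi_{i+e_j})_j$, the discrete product rule reads
$$\nabla Tu=\xi\,\partial u+P\nabla u+Z\,\nabla\partial u.$$
The first term is annihilated by $A(\xi)$. Therefore
$$T^\top\big(\mu^{-1}\mathrm{Id}+\nabla^\top A(\xi)\nabla\big)T=G_0^{-1}+W^\top BW,$$
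where the non-zero blocks of $B$ are $T^\top T-\mathrm{Id}$, $A(\xi)-P$, $A(\xi)Z$, $ZA(\xi)$ and $ZA(\xi)Z$. Thus $\|B\|_{4/3\to4/3}\le C\varepsilon$. For small $\varepsilon$, a Neumann series justifies
$$G_\phi=T\Big(G_0-G_0W^\top B\big(\mathrm{Id}+WG_0W^\top B\big)^{-1}WG_0\Big)T^\top,$$
and (6) gives the result. □

For a real field $v$, let $\phi(v)$ minimize
$$\frac1{2\mu}\|\phi\|_2^2-\langle v,\phi\rangle+\sum_i|\theta+(\nabla\phi)_i|.$$
This map is continuous, commutes with translations, and satisfies $\phi(0)=0$. Wherever $\|\phi\|_\infty<2\varepsilon$, it solves
$$\mu^{-1}\phi+\nabla^\top\nu(\theta+\nabla\phi)=v, \tag{7}$$
and it is smooth with derivative $G=G_\phi$. On that set, define $\psi=G(v-\mu^{-1}\phi)$.

**Lemma 11.** *For $v=w/\lambda$, with probability at least $1-C/n$,*
$$\max(\|\phi\|_\infty,\|\psi\|_\infty)\le\varepsilon,\qquad \|\phi\|_2+\|\psi\|_2\le C\kappa\sqrt N/\lambda.$$

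*Proof.* *Sensitivity.* Let $U$ be the open set of $v$ where $\|\phi\|_\infty<\varepsilon$ and $\|\psi\|_\infty<\varepsilon$. The derivative of $G_\phi$ in a direction $u$ is
$$\dot G[u]=-G\nabla^\top A'(\theta+\nabla\phi)[\nabla u]\,\nabla G.$$
The symmetry of $A'$ gives $\dot G[Gu_1]u_2=\dot G[Gu_2]u_1$, and hence
$$\partial\psi/\partial v=(\mathrm{Id}-G/\mu)G+\dot G[\psi]. \tag{8}$$
On $U$, Lemma 10 and Cauchy's estimate for $a\mapsto G_{\phi+a\psi}$ on $|a|\le1$ give $\|\dot G[\psi]\|_{1\to2}\le C\kappa$. The matrices in (8) are symmetric, and $0\preceq G\preceq\mu\,\mathrm{Id}$. So every $\phi_i$ and $\psi_i$ has a gradient of norm at most $C\kappa$ on $U$.

*Truncation.* Let $M=\max(\|\phi\|_\infty,\|\psi\|_\infty)$ on $U$, and $M=\varepsilon$ elsewhere. Let $\chi=\min(1,2-2M/\varepsilon)$ and $F=(\chi\phi,\chi\psi)$, extended by zero outside $U$. The function $M$ and the coordinates of $F$ are continuous, locally $C\kappa$-Lipschitz on $U$, and constant outside $U$. They are therefore globally $C\kappa$-Lipschitz.

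*Continuity in the noise level.* Take $v=\sigma w$ with $0\le\sigma\le1/\lambda$. By (7), $\bar\phi=\mu\bar v$. Since $G$ is symmetric and maps constants to constants, it follows that $\bar\psi=0$. Translation invariance then shows that each coordinate of $F$ has a mean of size at most $\mu\sigma/\sqrt N\le\sigma$.

If $C_0$ is large, Gaussian concentration and a union bound give, with probability at least $1-1/n$,
$$\|F\|_\infty\le\varepsilon/8\qquad\text{and}\qquad|M-\mathbb EM|\le\varepsilon/16.$$
The first inequality excludes $M\in(\varepsilon/8,\varepsilon/2]$, since $\chi=1$ there. Together, the two inequalities exclude $\mathbb EM=\varepsilon/4$. But $\mathbb EM$ is continuous in $\sigma$ and vanishes at $\sigma=0$. Hence, at $\sigma=1/\lambda$, we have $\mathbb EM<\varepsilon/4$ and $\mathbb P(\chi=1)\ge1-1/n$.

*The $\ell_2$ bound.* The Gaussian Poincaré inequality, applied to each coordinate, gives $\mathbb E\|F\|_2^2\le C\kappa^2N/\lambda^2$. By (8), the gradient of $\|F\|_2$ with respect to $v$ is almost everywhere at most $C\mu^2+C\kappa\sqrt N\,\mathbf 1_{\chi<1}$. The same inequality then gives
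$$\operatorname{Var}\|F\|_2\le C\lambda^{-2}(\mu^4+\kappa^2N/n)\le C\kappa^2N/(\lambda^2n).$$
Chebyshev's inequality completes the proof. □

*Proof of Theorem 2.* We work on the event of Lemma 11, assuming also that $J$ exists and that $\|w\|_2^2\ge N/2$. This event has probability at least $1-C/n$. The operator $\nabla$ is again the Neumann gradient.

*Step 1: the estimate.* Let $\tilde x=x_0+g\phi$. Choose $\tilde z$ with $\|\tilde z\|_\infty\le1$ and $\tilde z=\nu(\nabla\tilde x)$ wherever $\nabla\tilde x\neq0$. By (1), $\tilde x=\hat x(\tilde y)$ for $\tilde y=\tilde x+\lambda\nabla^\top\tilde z$. By (7), $\tilde y=y$ away from the faces of $\Lambda$, and $|\tilde y-y|\le4d\lambda$ on the faces. Non-expansiveness shows that $\Delta=\hat x-\tilde x$ satisfies
$$\|\Delta\|_2^2\le C\lambda^2N/n.$$
As $\mu^4\lambda^2\le n$, we obtain
$$\|\hat x-x_0\|_2\le g\|\phi\|_2+\|\Delta\|_2\le C\kappa\sqrt N/\mu. \tag{9}$$

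*Step 2: a partial inverse of $J$.* The neighborhood of a pixel consists of the lattice points within sup-distance one. Call a pixel *good* if its neighborhood lies in $\Lambda$ and $|\Delta|\le\varepsilon g$ on it. At most $C\mu^2N/n$ pixels are not good.

Let $u$ be supported on good pixels. On the support of $\nabla u$, we have $|\nabla\hat x/g-\theta|\le1/2$, so we may define
$$Hu=u+\mu\nabla^\top A(\nabla\hat x/g)\nabla u.$$
By (1), the identity $\langle u,\hat x\rangle+\lambda\langle\nabla u,\nu(\nabla\hat x)\rangle=\langle u,y\rangle$ holds for all data near $y$. Differentiating it, with $u$ fixed, gives $JHu=u$.

*Step 3: an upper bound on $\|J\delta\|_2$.* Take $u=g\psi\,\mathbf 1_{\rm good}$. Away from the faces, the definition of $\psi$ reads
$$g\psi+\lambda\nabla^\top A(\theta+\nabla\phi)\nabla\psi=w-g\phi=\delta+\Delta.$$
Consider a pixel whose whole neighborhood is good. There, $|Hu-\delta|$ is at most $C\mu$ times the maximum of $|\Delta|$ on the neighborhood. At the remaining $O(\mu^2N/n)$ pixels, it is at most $C\lambda$. Hence $\|Hu-\delta\|_2^2\le C\mu^2\lambda^2N/n\le CN/\mu^2$. Since $J\delta=u-J(Hu-\delta)$, it follows that
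$$\|J\delta\|_2\le C\kappa\sqrt N/\mu. \tag{10}$$

*Step 4: a lower bound on $\langle J\delta,\delta\rangle$.* Take now $u=\delta\,\mathbf 1_{\rm good}$. As $\mu\ge\lambda\to\infty$, (9) gives $\|\delta-w\|_2=o(\sqrt N)$. Also $\|\delta-u\|_2^2\le C\lambda^2\mu^2N/n=o(N)$, so $\|u\|_2^2\ge N/4$. The Cauchy–Schwarz inequality for the form defined by $J$ yields
$$\|u\|_2^4=\langle\delta,JHu\rangle^2\le\langle J\delta,\delta\rangle\,\langle Hu,u\rangle\le C\mu\,\langle J\delta,\delta\rangle\,\|u\|_2^2.$$
Thus $\langle J\delta,\delta\rangle\ge cN/\mu$.

With (10), this gives $\rho\ge c\mu/\kappa^2$ and $\|\rho J\delta\|_2\ge c\sqrt N/\kappa$. The latter dominates (9), because $\kappa^2=o(\mu)$, which proves the bound on $\mathrm{MSE}(\mathcal R)$. The upper bounds follow from (9) and (10). □

**Appendix C. Proof of Theorem 6.** Set $\mu=\lambda n$, $L=\sqrt\mu$ and $\ell=\log n$, so that $L/n\le n^{-1/3}$. Define
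$$\tau_k=N^{-1}\sum_\omega(1+\mu|\omega|^2)^{-k},\qquad b=\tau_2+\lambda^2/n^2,$$
where $\omega$ runs over the discrete frequencies in $(-\pi,\pi]^d$. Comparison with integrals gives
$$\tau_1\asymp\begin{cases}\ell/\mu&d=2,\\1/\mu&d\ge3,\end{cases}\qquad \tau_2\asymp\begin{cases}\mu^{-d/2}&d\le3,\\ \ell\mu^{-2}&d=4,\\ \mu^{-2}&d\ge5.\end{cases}$$
The two columns of the table are of order $b$ and $\tau_1^2/b$. Our assumptions imply $b=o(\tau_1)$ and $Nb\to\infty$.

Let $\xi^0=n\nabla x_0$ and $A^0=A(\xi^0)$, and define
$$J_0=(\mathrm{Id}+\mu\nabla^\top A^0\nabla)^{-1},\qquad K_0=\mu J_0\nabla^\top,\qquad S_0=\nabla K_0.$$
For an operator $T$, let $\|T\|_{[q]}$ be the $\ell_q$ norm of $i\mapsto\sup_j|T(i+j,j)|$. These norms are invariant under transposition and obey Young's inequality under composition. Moreover, $\|T\|_{[1]}$ bounds the norm of $T$ on $\ell_\infty$, and $\|T\|_{[2]}$ bounds the Euclidean norm of each row.

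**Lemma 12.** *As quadratic forms, $J_0^{-1}\asymp\mathrm{Id}+\mu\nabla^\top\nabla$. Furthermore,*
$$\|S_0\|_{[1]}\le C\ell,\qquad\|K_0\|_{[1]}\le CL,\qquad\|K_0\|_{[4/3]}^2\le C\ell^{3/2}\mu\sqrt{\tau_2}. \tag{11}$$

*Proof.* The matrices $\xi^0_j$ stay in a compact set of matrices of rank at least two. On this set, the spectral norm of $\nu(\xi)$ is at most $1-c$. For complex vectors $a$ and $\eta$, it follows that
$$\langle A^0_j(a\otimes\eta),a\otimes\eta\rangle=|\xi_j^0|^{-1}\big(|a|^2|\eta|^2-|a^\top\nu(\xi^0_j)\eta|^2\big)\ge c|a|^2|\eta|^2. \tag{12}$$

We first run the usual proof of Gårding's inequality. Take a fixed smooth partition $\sum_k\chi_k^2=1$ of $\mathbb R^d/\mathbb Z^d$, sampled at $i/n$. If its supports are small enough, (12) and Plancherel's identity give
$$\langle A^0\nabla(\chi_ku),\nabla(\chi_ku)\rangle\ge c\|\nabla(\chi_ku)\|_2^2.$$
Since $\|\nabla(\chi_ku)-\chi_k\nabla u\|_2\le C\|u\|_2/n$, summing over $k$ yields
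$$\langle A^0\nabla u,\nabla u\rangle\ge c\|\nabla u\|_2^2-Cn^{-2}\|u\|_2^2.$$
This proves the first claim, because $\mu=o(n^2)$ and $A^0$ is bounded.

Next, let $Q$ be the operator whose $j$-th block column is that of
$$(\mu^{-1}\mathrm{Id}+\nabla^\top A^0_j\nabla)^{-1}\nabla^\top,$$
where the coefficient is frozen at pixel $j$. By (12), these convolutions have order $-1$ in the isotropic scaling, uniformly in $j$. Lemma 9 therefore gives (11) with $Q$ and $\nabla Q$ in place of $K_0$ and $S_0$.

By construction,
$$(\mu^{-1}\mathrm{Id}+\nabla^\top A^0\nabla)Q=\nabla^\top(\mathrm{Id}+Y),\qquad Y(i,j)=(A^0_i-A^0_j)(\nabla Q)(i,j).$$
As $|A^0_i-A^0_j|\le C|i-j|/n$, Lemma 9 gives $\|Y\|_{[1]}\le CL/n=o(1)$. Thus $K_0=Q(\mathrm{Id}+Y)^{-1}$ and $S_0=\nabla Q(\mathrm{Id}+Y)^{-1}$ satisfy (11). □

*Proof of Theorem 6.* The regularity of $f$ gives $\|\beta\|_\infty\le C\lambda/n$ and $\|\nabla\beta\|_\infty\le C\lambda/n^2$. In Steps 1 and 2, we assume $w\in\Omega$.

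*Step 1: linearization.* Put $u=\hat x-x_0$, $h=n\nabla u$, $\xi=\xi^0+h$, and
$$q_1=\nu(\xi^0+h)-\nu(\xi^0)-A^0h.$$
When $\xi$ vanishes nowhere, (1) is equivalent to
$$u=J_0(w-\beta)-n^{-1}K_0q_1. \tag{13}$$
Applying $n\nabla$ gives the fixed-point equation
$$h=\lambda^{-1}(S_0\zeta-K_0^\top\beta)-S_0q_1(h).$$
By (11), its first term has sup norm at most $C(\ell^2/\lambda+L/n)\le C\ell^{-3}$. On a ball of $\ell_\infty$ of radius $O(\ell^{-3})$, its second term vanishes at zero and is $O(\ell^{-2})$-Lipschitz. There is thus a fixed point in such a ball, and through (13) it defines a solution of (1). By uniqueness of the minimizer,
$$\|h\|_\infty\le C\ell^{-3}.$$

Consequently, $\hat x$ is smooth near $y$, and $J=(\mathrm{Id}+\mu\nabla^\top A(\xi)\nabla)^{-1}$. Let $E=A(\xi)-A^0$, so that $\|E\|_\infty\le C\ell^{-3}$. The operators
$$K=\mu J\nabla^\top=K_0(\mathrm{Id}+ES_0)^{-1},\qquad S=\nabla K$$
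also satisfy (11). By the first claim of Lemma 12, $J\asymp J_0$ as quadratic forms.

Let $\tilde h=n\nabla J\delta$. Then
$$\tilde h=S\nu(\xi)=\lambda^{-1}K^\top\beta+S\big(\nu(\xi)-\nu(\xi^0)\big),$$
so $\|\tilde h\|_\infty\le C\ell^{-2}$. Set $q_2=E\tilde h$, $z_k=n^{-1}K_0q_k$ and $\delta_0=(\mathrm{Id}-J_0)w+J_0\beta$. From (13) and the resolvent identity,
$$u=J_0(w-\beta)-z_1,\qquad\delta=\delta_0+z_1,\qquad J\delta=J_0\delta_0+J_0z_1-z_2. \tag{14}$$

*Step 2: the remainders.* We claim that
$$\mathbb E\big[\|z_k\|_2^2\,\big|\,\Omega\big]\le CNb/\ell,\qquad k=1,2. \tag{15}$$
Let a dot denote the derivative along a variation of $(x_0,w)$. Differentiating (1) and the definitions gives
$$\begin{aligned}
\dot\xi&=\lambda^{-1}K^\top\dot w+(\mathrm{Id}-SA(\xi))\dot\xi^0,\\
\dot q_1&=E\dot\xi-A'(\xi^0)[\dot\xi^0]\,h,\\
\dot q_2&=\big(A'(\xi)[\dot\xi]-A'(\xi^0)[\dot\xi^0]\big)\tilde h+ES\big(A(\xi)\dot\xi-A'(\xi)[\dot\xi]\,\tilde h\big).
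\end{aligned}$$
Hence $\dot q_k=B_k\dot\xi+B_k'\dot\xi^0$, with $\|B_k\|_{[1]}+\|B'_k\|_{[1]}\le C\ell^{-2}$.

To bound the variance, we vary only $w$. Then $\partial z_k/\partial w=\mu^{-1}K_0B_kK^\top$. By Young's inequality and (11), its $[2]$-norm is at most $C\sqrt{\tau_2/\ell}$. Since $\Omega$ is convex, each coordinate of $z_k$ is Lipschitz on $\Omega$ with this constant. Extend it to the whole space with the same constant. The Gaussian Poincaré inequality and $\mathbb P(\Omega)\ge1/2$ then bound its conditional variance by $C\tau_2/\ell$.

To bound the mean, we fix $w$ and replace $f$ by $f(\cdot+ae_j/n)$, for $0\le a\le1$. All previous bounds are uniform in $a$. We have $\|\dot\xi^0\|_\infty\le C/n$, hence $\|\dot\xi\|_\infty\le C\ell/n$ and $\|\dot q_k\|_\infty\le C/(\ell n)$. At $a=1$, the image has moved by exactly one pixel. As the law of $w$ given $\Omega$ is translation invariant,
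$$\big|\mathbb E[(q_k)_{i+e_j}\mid\Omega]-\mathbb E[(q_k)_i\mid\Omega]\big|\le C/(\ell n).$$
Therefore $\mathbb E[z_k\mid\Omega]=\lambda J_0\nabla^\top\mathbb E[q_k\mid\Omega]$ has $\ell_2$ norm at most $C\sqrt N\lambda/(\ell n)$. This proves (15), and so $\|z_k\|_2^2=o_{\mathbb P}(Nb)$.

*Step 3: the linear terms.* By Lemma 12 and the min-max principle, the ordered eigenvalues of $J_0$ are comparable to the ordered values $(1+\mu|\omega|^2)^{-1}$, each repeated $m$ times. Those with $|\omega|\ge C/L$ are at most $1/2$, and these frequencies carry a fixed fraction of both $\tau_1$ and $\tau_2$. Thus
$$\operatorname{tr}J_0^k\asymp\operatorname{tr}\big(J_0^k(\mathrm{Id}-J_0)^2\big)\asymp N\tau_k,\qquad k=1,2.$$
Since $A^0\xi^0=0$, we have $J_0x_0=x_0$. For every $a\ge0$, this gives $\langle J_0^a\beta,x_0\rangle=\lambda\mathrm{TV}(x_0)\ge cN\lambda/n$. Together with the bound on $\|\beta\|_\infty$, it yields $\|J_0^a\beta\|_2^2\asymp N\lambda^2/n^2$.

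It follows that
$$\mathbb E\|J_0(w-\beta)\|_2^2\asymp\mathbb E\|J_0\delta_0\|_2^2\asymp Nb,\qquad\mathbb E\|J_0^{1/2}\delta_0\|_2^2\asymp N\tau_1.$$
Each of these three norms is $1$-Lipschitz in $w$, so it has variance at most one. Their squares therefore have the displayed orders with probability tending to one.

*Step 4: conclusion.* Combining Step 3 with (14), (15) and $J\asymp J_0$, we obtain, with probability tending to one,
$$\|\hat x-x_0\|_2^2\asymp\|J\delta\|_2^2\asymp Nb,\qquad\langle J\delta,\delta\rangle\asymp N\tau_1.$$
Hence $\rho\asymp\tau_1/b\to\infty$, $\mathrm{MSE}(\mathcal R)\asymp\tau_1^2/b$ and $\mathrm{MSE}(\hat x+J\delta)\le Cb$.

Under the additional assumption of the theorem, $\tau_2=o(\lambda^2/n^2)$. The terms $J_0w$, $J_0(\mathrm{Id}-J_0)w$ and $z_k$ are then $o_{\mathbb P}(\|\beta\|_2)$. Moreover,
$$\|(\mathrm{Id}-J_0)\beta\|_2^2\le\langle(J_0^{-1}-\mathrm{Id})\beta,\beta\rangle\le C\mu\|\nabla\beta\|_2^2=o(\|\beta\|_2^2).$$
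So (14) gives $\hat x-x_0=-\beta+o_{\mathbb P}(\|\beta\|_2)$ and $J\delta=\beta+o_{\mathbb P}(\|\beta\|_2)$. As $\rho\to\infty$, this proves (4). □
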